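\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prob}[thm]{Problem}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\tA}{\widetilde{\mathcal A}}
\DeclareMathOperator{\cone}{cone}

\begin{document}

\title[Degree bounds for reversible THMC models]{Linear degree bounds for Markov bases of reversible toric Markov chain models without initial parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study toric homogeneous Markov chain models with $S$ states and paths of length $T\ge 3$. In the \emph{reversible} model the transition parameters are symmetric and there are no initial parameters. We prove that it has a Markov basis of degree at most $3S-1$ for all $S$ and $T$, and that degree at least $S$ is needed when $S\ge3$ and all transitions are allowed. It also has a Gr\"obner basis of degree at most $S^2+3S+1$. Without symmetry, and still without initial parameters, we bound the degree needed on a fiber in terms of $S$ and the net flux of the data. Finally, we prove three statements conjectured by Haws, Mart\'in del Campo and Yoshida. The three-state model without self-loops has a Gr\"obner basis of degree at most three when there are no initial parameters, and a normal semigroup when there are. The two-state model with initial parameters also has a normal semigroup.
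\end{abstract}

\keywords{Markov bases, time homogeneous Markov chains, reversibility, Gr\"obner bases, semigroups}

\maketitle

\section{Introduction}

Let $[S]=\{1,\dots,S\}$ be a set of states and let $T\ge3$. A \emph{path} is a word $w=s_1\cdots s_T$ over $[S]$. The toric homogeneous Markov chain (THMC) model gives it the probability
\begin{equation}\label{thmc}
p(w)=c\,\gamma_{s_1}\beta_{s_1s_2}\cdots\beta_{s_{T-1}s_T},
\end{equation}
with $c$ chosen to make the total mass one. An exact test of this model runs a random walk on the data sets that have the observed sufficient statistic. The steps come from a Markov basis \cite{DS}, and the degree of a step is the number of paths it replaces. We keep the names that Haws, Mart\'in del Campo and Yoshida \cite{HMY} gave to four versions of \eqref{thmc}, and we add a fifth.
\begin{itemize}
\item[\bf(a):] All parameters are free.
\item[\bf(b):] There are no initial parameters, that is, $\gamma$ is constant.
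\item[\bf(c):] There are no self-loops, that is, $\beta_{ii}=0$ for all $i$.
\item[\bf(d):] The restrictions (b) and (c) both hold.
\item[\bf(r):] The \emph{reversible model} on a graph $H=([S],E)$, which may have loops but no multiple edges: $\gamma$ is constant, $\beta_{ij}=\beta_{ji}$, and $\beta_{ij}=0$ unless $\{i,j\}\in E$.
\end{itemize}

For complete graphs with and without loops, Model (r) is the symmetric part of Models (b) and (d). It is the general homogeneous nearest-neighbour spin chain with a symmetric interaction. Its sufficient statistic is also sufficient for the Markov chains that have a known initial law and are reversible with respect to a known positive distribution $\pi$, because their transition probabilities have the form $\beta_{ij}/\pi_i$ with $\beta$ symmetric.

The stated aim of \cite{HMY} was a degree bound for fixed $S$ and arbitrary $T$. For Model (d) its authors conjectured a Markov basis of degree at most $S-1$ and a Gr\"obner basis of degree at most $S$ \cite[Conjecture~7.3]{HMY}. For two states, Takemura and Hara \cite{TH,HT} had found Markov bases of degree two for Model (a) and three for Model (b). For Model (d) with three states, Haws, Mart\'in del Campo, Takemura and Yoshida \cite{HMTY} proved normality and deduced the bound six, which Nor\'en \cite{Noren} lowered to two. Both papers leave the three-state Gr\"obner conjecture open. Both also report that the exact value $S-1$ fails for $S=T=4$. More recently, Gasbarra et al.\ \cite{GKK} gave families of relations for general homogeneous models, which need not generate the ideal. Pistone and Rogantin \cite{PR} studied reversibility through a different toric ideal, that of Kolmogorov's relations among the transition probabilities. We know of no published bound that is independent of $T$ for more than three states.

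Our main result is that for reversible chains the expected behaviour, linear in $S$ and independent of $T$, holds for every number of states.

\begin{thm}\label{thm:main}
For every graph $H$ on $S$ vertices and every $T\ge3$, Model {\rm(r)} has a Markov basis of degree at most $3S-1$.

If $H$ is complete with all loops and $S\ge3$, every Markov basis contains a move of degree at least $S$. If $H$ is complete without loops and $S\ge6$, every Markov basis contains a move of degree at least $\lfloor S/2\rfloor$.
\end{thm}

The strategy of \cite{HMY,HMTY} goes through normality, which Model (r) usually lacks (Remark~\ref{rem:holes}). Instead we glue all but at most $S$ of the observed paths into closed walks, and cut these walks again at other places. The same operation gives further finiteness results. Part (iii) below is a version, for Model (r), of the finiteness up to shifts proposed in \cite[Conjecture~1.2]{HMY}. Our shifts are specified in Definition~\ref{def:shift}.

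\begin{thm}\label{thm:groebner}
Fix a graph $H=([S],E)$ and consider Model {\rm(r)} for $T\ge3$.
\begin{enumerate}[\rm(i)]
\item The toric ideal has a Gr\"obner basis of degree at most $2(|E|+S)+1$, which is at most $S^2+3S+1$.
\item Let $\log\beta\in\R^E$ be restricted to the row space of a fixed integer matrix $\Phi$ that has a row of ones. The toric ideal of this submodel has a Gr\"obner basis whose degree is bounded independently of $T$.
\item There is a finite list of moves such that, for every $T$, their iterated shifts of length $T$ and the moves of degree one form a Markov basis.
\end{enumerate}
\end{thm}

Without symmetry a path cannot be read backwards, and the gluing is limited by the imbalance of the data. If $b_{ij}$ is the number of observed transitions from $i$ to $j$, we call $\Delta=\sum_i\max(b_{i+}-b_{+i},0)$ the \emph{flux}. For instance, $\Delta\le1$ when the paths are obtained by cutting one long trajectory.

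\begin{thm}\label{thm:flux}
In Models {\rm(b)} and {\rm(d)}, for all $S$ and all $T\ge3$, every fiber of flux $\Delta$ is connected by moves of degree at most $(\Delta+2)S(S+1)$.
\end{thm}

Lastly, by a different method, we prove the three-state case of the Gr\"obner conjecture and the two normality conjectures of \cite{HMY} that are not treated in \cite{HMTY}, namely Conjectures 4.2 and 4.4.

\begin{thm}\label{thm:small}
Let $T\ge3$.
\begin{enumerate}[\rm(i)]
\item For $S=3$, the toric ideal of Model {\rm(d)} has a Gr\"obner basis of degree at most three with squarefree initial terms. For odd $T$ the degree is at most two.
\item For $S=3$, the semigroup of Model {\rm(c)} is normal. For even $T$ its toric ideal has a Gr\"obner basis of degree at most two with squarefree initial terms.
\item For $S=2$, the semigroup of Model {\rm(a)} is normal.
\end{enumerate}
\end{thm}

Section~\ref{sec:notation} fixes notation. Sections~\ref{sec:markov} and~\ref{sec:groebner} treat the reversible model, and Section~\ref{sec:flux} proves Theorem~\ref{thm:flux}. Theorem~\ref{thm:small} is proved in Sections~\ref{sec:three} and~\ref{sec:semigroup}. Section~\ref{sec:open} lists some open problems.

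\section{Notation}\label{sec:notation}

Throughout, $n=T-1\ge2$ is the number of transitions in a path. We use \emph{walk} for a word of arbitrary length. Vectors are compared coordinatewise, and $|x|$ is the sum of the entries of a nonnegative vector $x$.

\subsection{Design matrices}
The design matrix $\cA$ of a model has a column $\cA(w)$ for each path $w$ that uses only allowed transitions. In Models (b) and (d) this column lists the numbers $x_{ij}$ of transitions from $i$ to $j$. In Models (a) and (c) it also contains the unit vector of the initial state. In Model (r) it lies in $\N^E$ and counts the traversals of each edge, in either direction. The semigroup $\N\cA$ is \emph{normal} if it equals $\Z\cA\cap\cone(\cA)$.

\subsection{Fibers, moves, and ideals}
A data set is a multiset $W$ of paths, and its sufficient statistic is $\cA(W)=\sum_{w\in W}\cA(w)$. The multisets with a given statistic form a \emph{fiber}, and they all have the same size. A \emph{move of degree $d$} is a pair $(U,U')$ of multisets of size $d$ in one fiber. It acts on a multiset containing $U$ by replacing $U$ with $U'$. A \emph{Markov basis} is a set of moves which, used in both directions, connects every fiber. Equivalently \cite{DS}, the binomials $\prod_{w\in U}p(w)-\prod_{w\in U'}p(w)$ generate the toric ideal $I_{\cA}$.

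We identify multisets with monomials. Given a term order, the least member of a fiber is called \emph{standard}. The nonstandard monomials span the initial ideal, so every submultiset of a standard multiset is standard. If some initial ideal is squarefree, then $\N\cA$ is normal \cite[Proposition~13.15]{Sturmfels}. We will use the following familiar criterion.

\begin{lem}\label{lem:criterion}
Give each distinct column of $\cA$ a weight in $\R^r$, add weights over multisets, and compare them lexicographically. Let $\mathcal G$ be a set of moves $U\to U'$ between multisets of columns, each of which lowers the weight. Suppose that every fiber has only one multiset of columns to which no move of $\mathcal G$ applies. Then $\mathcal G$, together with linear binomials identifying paths with equal columns, is a Gr\"obner basis of $I_\cA$. The initial term of $U\to U'$ is $U$.
\end{lem}

\begin{proof}
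Represent each column by one path. Order monomials by degree, then by weight, and then lexicographically with the representatives as the smallest variables. The moves of $\mathcal G$ go down in this order, and so does the replacement of any other path by its representative. None of these applies to the standard member of a fiber. By hypothesis, one of them applies to every other member.
\end{proof}

\subsection{State graph}
As in \cite{HMY}, we view a vector of transition counts as a multigraph on $[S]$, and we call the multigraph of $W$ its \emph{state graph}. It is directed in Models (a)--(d) and undirected in Model (r). An undirected loop adds two to the degree of its vertex.

We also need the \emph{end graph} of $W$. It has vertex set $[S]$ and one edge for each path of $W$, running from the first state of the path to the last. It too is undirected in Model (r), where loops and pairs of parallel edges count as cycles.

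\begin{ex}
Let $T=4$ and $W=\{1232,1312\}$. The end graph has two parallel edges. Reversing the second path and appending it to the first gives the closed walk $1232131$. Cutting this closed walk at its two visits to state $3$ gives $W'=\{3213,3123\}$. The pair $(W,W')$ is a move for Model (r), but not for Model (d).
\end{ex}

\section{Markov Bases of the Reversible Model}\label{sec:markov}

In this section and the next, $\cA$ is the design matrix of Model (r), and multigraphs are vectors in $\N^E$.

\begin{rem}\label{rem:holes}
Suppose that $H$ is connected and has two disjoint edges $e_1,e_2$. For each edge $e$ the vector $ne$ is a column, and so is $(n-1)e+f$ when $f$ meets $e$. Hence $e_1+(n-1)e_2$ lies in $\Z\cA\cap\cone(\cA)$. It is disconnected, so it is not a column, and $\N\cA$ is not normal.
\end{rem}

\subsection{Gluing and cutting}

\begin{defn}\label{def:circular}
A multigraph $g$ is \emph{circular} if all its degrees are even and the number of edges in each connected component is a multiple of $n$. A multigraph $x$ is \emph{redundant in $g$} if $x\le g$ and the two ends of every edge of $x$ lie in the same component of $g-x$.
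\end{defn}

Deleting a redundant multigraph does not change the partition of $[S]$ into components. If $x$ is redundant in $q$ and $q\le g$, then $x$ is redundant in $g$.

\begin{lem}\label{lem:glue}
Every nonempty multiset $W$ of paths has a submultiset $F$ with $1\le|F|\le S$ such that $\cA(W)-\cA(F)$ is circular.
\end{lem}

\begin{proof}
Delete cycles from the end graph of $W$, one at a time, until a forest remains. After reversing some of them, the paths of a deleted cycle can be concatenated to a closed walk whose number of edges is a multiple of $n$. Any sum of the state graphs of such closed walks is circular, since each of them lies within one component of the sum. If the forest has an edge, let $F$ consist of its at most $S-1$ paths. Otherwise let $F$ consist of the at most $S$ paths of one deleted cycle.
\end{proof}

\begin{lem}\label{lem:cut}
A circular multigraph $g$ is the state graph of a multiset of paths. If $w$ is a path and $\cA(w)$ is redundant in $g$, this multiset can be chosen to contain $w$.
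\end{lem}

\begin{proof}
For the first claim, cut an Euler tour of each component into pieces with $n$ edges. For the second, let $g_0$ be the component that contains $w$. The multigraph $g_0-\cA(w)$ is connected on the vertex set of $g_0$. Its odd vertices are the two ends of $w$ if these differ, and it has none otherwise. It therefore has an Euler trail, possibly empty, and the number of edges in this trail is a multiple of $n$. Cut the trail into paths, add $w$, and treat the other components as before.
\end{proof}

\begin{lem}\label{lem:trail}
If $q$ is a multigraph on $[S]$ with $|q|\ge nS$, then there is a path $w$ such that $\cA(w)$ is redundant in $q$.
\end{lem}

\begin{proof}
Let $r$ consist of a spanning tree of each component of $q$. Then $q-r$ has more than $(n-1)S$ edges. A connected multigraph with $2j$ odd vertices is a union of $\max(1,j)$ edge-disjoint trails, and this is at most its number of vertices. So $q-r$ is a union of at most $S$ trails, and one of them has at least $n$ edges. Let $w$ consist of its first $n$ edges. Since $q-\cA(w)\ge r$, the multigraph $\cA(w)$ is redundant in $q$.
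\end{proof}

\subsection{The degree bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $W$ and $W'$ be multisets of $N$ paths with the same state graph $b$. We show by induction on $N$ that they are connected by moves of degree at most $3S-1$. If $N\le3S-1$, one move suffices. Let $N\ge3S$. Two members of the fiber that have a path in common are connected, because we can set that path aside and apply the induction hypothesis.

Choose $F\subseteq W$ and $F'\subseteq W'$ by Lemma~\ref{lem:glue}. Then $g=b-\cA(F)$ and $g'=b-\cA(F')$ are circular. Their coordinatewise minimum $q$ is at least $b-\cA(F)-\cA(F')$, so
\[
|q|\ge (N-2S)n\ge nS.
\]
By Lemma~\ref{lem:trail} there is a path $w$ such that $\cA(w)$ is redundant in $q$, and hence in both $g$ and $g'$. Lemma~\ref{lem:cut} gives multisets $C$ and $C'$, both containing $w$, with state graphs $g$ and $g'$. The four multisets
\[
W,\qquad F\sqcup C,\qquad F'\sqcup C',\qquad W'
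\]
lie in the same fiber. Consecutive ones share $F$, $w$ and $F'$ respectively. This proves the upper bound.

For the lower bounds, take a cycle of $H$ on the vertices $1,\dots,k$, where $k\ge3$, and edges $e_1,\dots,e_k$ as follows. In the complete graph with loops, $k=S$ and $e_i$ is the loop at $i$. In the complete graph without loops, $k=\lfloor S/2\rfloor$ and $e_i=\{i,k+i\}$. Let $b$ consist of the cycle and $n-1$ copies of each $e_i$, so that $|b|=kn$.

Consider $k$ paths with state graph $b$. The edges $e_i$ are pairwise disjoint and each has only $n-1$ copies, so every path uses an edge of the cycle. Hence every path uses exactly one. Reading indices modulo $k$, the path through $\{i,i+1\}$ uses some number $u_i$ of copies of $e_i$ and $n-1-u_i$ copies of $e_{i+1}$. Counting the copies of $e_{i+1}$ gives $u_{i+1}=u_i$. The common value $u$ can thus be read from any one path, so no move of degree less than $k$ changes it. The values $u=n-1$ and $u=0$ both occur: precede each step $i\to i+1$ by $n-1$ traversals of $e_i$, or follow it by $n-1$ traversals of $e_{i+1}$. Therefore every Markov basis has a move of degree at least $k$.
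\end{proof}

\subsection{Shifts}

\begin{defn}\label{def:shift}
A \emph{shift} of a move $(U,U')$ is obtained by replacing one transition $ij$ by $ijij$ in every path of $U$ and of $U'$, in such a way that the two sides gain the same multiset of edges. It is a move of the same degree for paths of length $T+2$. An \emph{iterated shift} is the result of zero or more shifts.
\end{defn}

\begin{proof}[Proof of Theorem~\ref{thm:groebner}{\rm(iii)}]
Record a move of degree $d<3S$, for any $T\ge3$, by the array $(x_1,\dots,x_d;x'_1,\dots,x'_d)$ of its columns. Put two arrays in the same class if they have the same $d$, the same zero entries and the same odd entries. There are finitely many classes, and by Dickson's lemma each has finitely many minimal arrays. Our list contains one move for each minimal array.

An arbitrary array exceeds a minimal one of its class by some nonnegative array $2(\xi_1,\dots,\xi_d;\xi'_1,\dots,\xi'_d)$. Each $\xi_i$ and $\xi'_i$ is an integer vector supported on edges that the corresponding path already uses. All these vectors have the same sum of entries $j$, and $\sum\xi_i=\sum\xi'_i$. Match the edges of the $\xi_i$ bijectively with equal edges of the $\xi'_i$. This defines a $j$-regular bipartite multigraph on the $2d$ paths, which by K\"onig's theorem splits into $j$ perfect matchings. Each matching describes a shift. So every move of degree less than $3S$ has the same columns as an iterated shift of a listed move, and differs from it by moves of degree one. Now apply Theorem~\ref{thm:main}.
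\end{proof}

\section{Gr\"obner Bases of the Reversible Model}\label{sec:groebner}

Call a path \emph{flat} if all its transitions use the same edge. The columns of the flat paths are the vertices of a simplex that contains every column. For such configurations Hellus, Hoa and St\"uckrad \cite{HHS} bound the Gr\"obner degree by about twice the reduction number, and we follow their idea. The next lemma is what makes the bound independent of $T$. Put $M=|E|+S$.

\begin{lem}\label{lem:flat}
If $|W|>M$, then some multiset in the fiber of $W$ contains a flat path.
\end{lem}

\begin{proof}
Take $F$ as in Lemma~\ref{lem:glue}. The circular multigraph $\cA(W)-\cA(F)$ has more than $n|E|$ edges, so it contains at least $n+1$ copies of some edge $e$. Then $ne$ is redundant in it, and Lemma~\ref{lem:cut} applies to a flat path on $e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:groebner}{\rm(i)} and {\rm(ii)}]
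The submodel in (ii) has design matrix $\Phi\cA$. Its fibers are unions of fibers of $\cA$, so Lemma~\ref{lem:flat} holds for it too. In either model, order monomials by degree, then by the number of paths that are not flat, and then by any term order. By Lemma~\ref{lem:flat}, a standard multiset has at most $M$ paths that are not flat.

Let $(W,W')$ belong to the reduced Gr\"obner basis, with initial term $W$ and degree at least two. Then $W'$ and all proper submultisets of $W$ are standard. So the number of paths that are not flat is at most $M$ in $W'$ and at most $M+1$ in $W$. Moreover, $W$ and $W'$ have no common path, since deleting it would leave two different standard multisets in one fiber.

(i) Each path of $W$ or $W'$ is standard, so no path of $W$ has the same column as a path of $W'$. Thus if $W$ has a flat path on an edge $e$, then $W'$ has none. All edges of the flat paths of $W$ must therefore be used by those paths of $W'$ that are not flat. It follows that $W$ has at most $M$ flat paths, and $|W|\le2M+1$.

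(ii) Let $u,u'\in\N^E$ count the flat paths of $W$ and $W'$ on each edge, and put $\delta=\Phi(u-u')$. The vector $n\delta$ is a signed sum of at most $2M+1$ columns of $\Phi\cA$. The entries of these columns are at most $n\max|\Phi_{ie}|$ in absolute value. So $\delta$ lies in a finite set of integer vectors that does not depend on $n$. By Dickson's lemma, each equation $\Phi(v-v')=\delta$ has finitely many minimal solutions $(v,v')\in\N^E\times\N^E$. If $(u,u')$ is one of them, then $|W|\le|u|+M+1$ is bounded independently of $n$.

Otherwise $(u,u')\ge(v,v')$ for some minimal nonzero solution of $\Phi v=\Phi v'$. There are finitely many such solutions. The vectors $v$ and $v'$ select multisets $U\subseteq W$ and $U'\subseteq W'$ of flat paths that lie in one fiber. These are different and $U'$ is standard, so $U$ is not standard. Hence $U=W$, and $|W|=|v|$ is again bounded.
\end{proof}

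\section{Fibers of Bounded Flux}\label{sec:flux}

In this section $\cA$ is the design matrix of Model (b) or (d). A directed multigraph is \emph{balanced} if in-degree equals out-degree at every vertex. It is \emph{circular} if it is balanced and the number of arcs in each component is a multiple of $n$. Components and redundancy refer to the underlying undirected multigraph. Cutting directed Euler tours shows that a circular multigraph is a state graph.

\begin{proof}[Proof of Theorem~\ref{thm:flux}]
Fix $\Delta$, and let $W,W'$ consist of $N$ paths each and have the same state graph $b$, of flux $\Delta$. We use induction on $N$ and may assume $N>(\Delta+2)S(S+1)$. Removing a submultiset with a balanced state graph does not change the flux. So, by induction, two members of the fiber are connected if they share a nonempty submultiset of this kind.

In the end graph of $W$, out-degree minus in-degree at $i$ equals $b_{i+}-b_{+i}$. Delete directed cycles until the end graph is acyclic. What remains is a union of $\Delta$ directed walks without repeated vertices, so it has at most $\Delta(S-1)$ arcs. In particular some cycle $K$ was deleted. Let $F\subseteq W$ consist of the paths of the acyclic remainder and those of $K$. Then $|F|\le(\Delta+1)S$, the state graph of $K$ is balanced, and $g=b-\cA(F)$ is circular. Define $K'$, $F'$ and $g'$ from $W'$ in the same way.

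Let $q=\min(g,g')$, and let $r$ consist of a spanning tree of each component of $q$. Regard $r\le q\le g$ as nested sets of arcs, and mark the arcs of $g-q$ and of $r$. Since $g-q\le\cA(F')$, at most $(\Delta+1)Sn+S$ arcs are marked. Decompose $g$ into simple directed cycles and discard each cycle with a marked arc. A simple cycle has at most $S$ arcs, so the number of arcs left is at least
\[
Nn-(\Delta+1)Sn-S\bigl((\Delta+1)Sn+S\bigr)>S(S+1)n-S^2\ge Sn .
\]
Some vertex therefore lies on $n$ of the remaining cycles. Any $n$ integers have a nonempty subfamily whose sum is divisible by $n$. So some of these cycles form a nonempty closed walk that can be cut into a multiset $D$ of paths.

The multigraph $\cA(D)$ is balanced and connected. It is at most $q-r$, so it is redundant in $g$ and in $g'$. Hence $g-\cA(D)$ and $g'-\cA(D)$ are circular, and they are the state graphs of multisets $C$ and $C'$. Consecutive members of
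\[
W,\qquad F\sqcup D\sqcup C,\qquad F'\sqcup D\sqcup C',\qquad W'
\]
share $K$, $D$ and $K'$ respectively. This completes the induction.
\end{proof}

\section{Gr\"obner Bases for Three States}\label{sec:three}

We now consider Models (c) and (d) with $S=3$, and we name the states $0,1,2$ modulo $3$. We use the two-cycles of \cite{HMY} and the spin of \cite{Noren}. For a path with transition counts $x_{ij}$, put
\[
z_i=x_{i,i+1}-x_{i+1,i},\qquad y_i=\min(x_{i,i+1},x_{i+1,i})\qquad(i=0,1,2).
\]
The vector $z$ is the \emph{spin}, and $y_i$ is the number of \emph{two-cycles of type $i$}. Together they determine the counts.

Lift the path to a walk on $\Z$ with steps $\pm1$, from $J$ to $J+\sigma$. Its spin is that of the monotone walk from $J$ to $J+\sigma$, which we call its \emph{segment}. In particular $\sum z_i=\sigma$, $\sum|z_i|=|\sigma|$, and each $z_i$ is $\lfloor\sigma/3\rfloor$ or $\lceil\sigma/3\rceil$. Also
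\begin{equation}\label{eq:sizes}
|\sigma|\le n,\qquad \sigma\equiv n\pmod 2,\qquad |y|=(n-|\sigma|)/2 .
\end{equation}
The \emph{label} of a column is its spin in Model (d). In Model (c) it is the pair $(j,\sigma)$, where $j$ is the initial state, and we add such labels by adding the vectors $(e_j,z)$.

Conversely, take a segment and a vector $y\in\N^3$ that satisfy \eqref{eq:sizes}. Any two-cycle can be inserted into a walk that visits two states. So the label and $y$ come from a path, with one exception. The exception occurs in Model (c), when the label is $(j,0)$ and all $n/2$ two-cycles avoid $j$. We denote this vector by $B_j$. Let $\tA$ be the design matrix of Model (c), with $B_0,B_1,B_2$ adjoined if $n$ is even. The next two lemmas apply both to $\tA$ and to Model (d).

\begin{lem}\label{lem:lift}
Take two columns with spins $z,z'$. Take two new labels with the same sum as the old ones and with spins $t,t'$. If
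\begin{equation}\label{eq:lift}
|t_i|+|t'_i|\le|z_i|+|z'_i|\qquad(i=0,1,2),
\end{equation}
then a move of degree two replaces the two columns by columns with the new labels.
\end{lem}

\begin{proof}
The two sides of \eqref{eq:lift} differ by an even number $2v_i$. Add $v_i$ two-cycles of each type $i$ to those of the old columns. Divide them between the new labels in the amounts required by \eqref{eq:sizes}.
\end{proof}

Number the labels in any way, and write $\rho$ for the number of a label. We consider two kinds of \emph{sorting moves}, in the spirit of \cite[Chapter~14]{Sturmfels}. In each, a column $y$ gives a two-cycle of type $i$ to a column $y'$ and receives from it one of type $j$. The conditions are
\begin{itemize}
\item[(S1)] $\rho<\rho'$ and $i>j$; or
\item[(S2)] $\rho=\rho'$, $y_i\ge y'_i+2$ and $y_j<y'_j$.
\end{itemize}
Both moves start from two different columns. Both lower the total of the lexicographic weight
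\[
\omega=\bigl(-\rho\,(y_1+2y_2),\ y_0^2+y_1^2+y_2^2\bigr).
\]

\begin{lem}\label{lem:sort}
A multiset of columns to which no sorting move applies is determined by its sum and its multiset of labels.
\end{lem}

\begin{proof}
The sum and the labels determine the total number of two-cycles of each type. List the two-cycles by increasing type. Since (S1) does not apply, the columns with the first label hold an initial block of this list, those with the next label hold the next block, and so on. The block sizes are fixed by \eqref{eq:sizes}. So the sum $Y$ of the vectors $y$ is determined for each label.

Suppose a label occurs $m$ times. Since (S2) does not apply, its vectors $y$ differ by at most one in each coordinate. Each is therefore $\lfloor Y/m\rfloor$ plus a vector in $\{0,1\}^3$, and these $0/1$ vectors all have the same number of ones. The vectors in $\{0,1\}^3$ with a given number of ones are affinely independent, so their multiplicities are determined.
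\end{proof}

\subsection{Model (c)}

\begin{proposition}\label{prop:c}
The toric ideal of $\tA$ has a Gr\"obner basis of degree at most two with squarefree initial terms.
\end{proposition}

\begin{proof}
Lift each segment so that it starts at an even integer $J$, and put $K=J+\sigma$. A label is then a pair $(J,K)$ up to translation by multiples of $(6,6)$. Say that two labels \emph{cross} if they have translates with $J<J'$ and $K>K'$. A label does not cross itself.

Replace a crossing pair by $(J,K')$ and $(J',K)$. The sum of the labels is unchanged. The new values of $\sigma$ have the right parity and lie strictly between the old ones, so they satisfy \eqref{eq:sizes} and $\sum\sigma^2$ decreases. The segment $(J,K)$ traverses $[t,t+1]$ exactly $|\mathbf 1_{J\le t}-\mathbf 1_{K\le t}|$ times. Matching starts to ends in increasing order does not increase the sum of these numbers for the two segments. Summing over $t\equiv i\pmod3$ gives \eqref{eq:lift}. So Lemma~\ref{lem:lift} provides a move for every pair of columns with crossing labels. These moves and the sorting moves lower the weight $(\sigma^2,\omega)$.

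By Lemmas~\ref{lem:criterion} and~\ref{lem:sort}, it remains to show that $N$ pairwise noncrossing labels are determined by the statistic. The statistic gives the multisets of first and last states, and hence the multisets of the $J$ and of the $K$ modulo $6$. It also gives $\sum\sigma$. List all translates of the labels, with multiplicity, in lexicographic order as $(J_r,K_r)$, $r\in\Z$. Both sequences are nondecreasing, and $(J_{r+N},K_{r+N})=(J_r+6,K_r+6)$. Thus each sequence is determined up to a shift of its index. Advancing the index of $K$ by one adds $6$ to $\sum_{r=1}^N(K_r-J_r)$, and this sum must equal $\sum\sigma$. So the relative shift is determined, and with it the labels.
\end{proof}

For even $T$ the matrix $\tA$ is the design matrix of Model (c), so this proves Theorem~\ref{thm:small}(ii) in that case.

\subsection{Model (d)}

\begin{proof}[Proof of Theorem~\ref{thm:small}{\rm(i)}]
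Let $\mathbf 1=(1,1,1)$ and $\pi_i=3e_i-\mathbf 1$, so that $\pi_0+\pi_1+\pi_2=0$. We describe a spin by the affine coordinates
\[
\alpha=3z-\sigma\mathbf 1,\qquad h=(3n-\sigma)/2 .
\]
The \emph{height} $h$ runs through the integers from $n$ to $2n$, and $h\equiv\sigma\pmod3$. The labels are
\begin{align*}
O(h)&=(0,h) &&\text{for } h\equiv0\pmod 3,\\
P_i(h)&=(\pi_i,h) &&\text{for } h\equiv1\pmod 3,\\
Q_i(h)&=(-\pi_i,h) &&\text{for } h\equiv2\pmod 3.
\end{align*}
Below, $\{i,j,k\}=\{0,1,2\}$, and numerical heights are understood up to a common translation by a multiple of $3$.

\smallskip
\emph{Step 1: moves that lower $\sum h^2$.} Consider the replacements
\begin{gather*}
(\alpha,h)\,(\alpha',h')\to(\alpha,h+3)\,(\alpha',h'-3)\qquad\text{if } h'\ge h+4,\\
\begin{aligned}
O(0)\,O(3)&\to P_0(1)\,Q_0(2), &\qquad O(0)\,Q_k(2)&\to P_i(1)\,P_j(1),\\
P_i(1)\,P_j(4)&\to Q_k(2)\,O(3), & P_k(1)\,O(3)&\to Q_i(2)\,Q_j(2),\\
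Q_i(2)\,Q_j(5)&\to O(3)\,P_k(4), & Q_i(-1)\,P_i(1)&\to O(0)\,O(0).
\end{aligned}
\end{gather*}
Each preserves the sum, and the new heights lie strictly between the old ones. Different values of $\sigma$ differ by at least two, and $\lceil\sigma/3\rceil=\lfloor(\sigma+2)/3\rfloor$. So the new spins lie coordinatewise between the old spins. Convexity of the absolute value gives \eqref{eq:lift}, and Lemma~\ref{lem:lift} turns each replacement into a move on any two columns with the given labels. Call a multiset of labels \emph{reduced} if none of these replacements applies.

\smallskip
\emph{Step 2: reduced multisets.} In a reduced multiset the heights differ by at most three. A difference of two occurs only for $Q_k(-1)P_i(1)$ with $i\ne k$. A difference of three occurs only for $P_k(1)P_k(4)$ and $Q_k(-1)Q_k(2)$. Up to the symmetry $(\alpha,h)\mapsto(-\alpha,-h)$, a reduced multiset is therefore supported on one of the following sets, according as its heights range over an interval of length at most one, two, or three.
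\[
\begin{array}{l|l}
\text{set} & \text{function } f\\ \hline
\text{all labels of heights } a \text{ and } a+1 & (h-a)(h-a-1)\\
Q_k(-1),\ O(0),\ P_i(1),\ P_j(1) & 3h^2-h+2\alpha_k\\
Q_k(-1),\ P_i(1),\ P_j(1),\ Q_k(2) & h^2-h+2+2\alpha_k
\end{array}
\]
In each row, $f$ is nonnegative on all labels and vanishes exactly on the set. Indeed, for $h\equiv0,1,2$ the least value of $\alpha_k$ is $0,-1,-2$, attained at $O$, at $P_i$ and $P_j$, and at $Q_k$ respectively. The resulting lower bounds for $f$ are $h(3h-1)$, $(3h+2)(h-1)$, $(3h-4)(h+1)$ in the second row, and $h^2-h+2$, $h(h-1)$, $(h+1)(h-2)$ in the third.

Each $f$ is a positive multiple of $h^2$ plus an affine function of the label. So a reduced multiset minimizes $\sum h^2$ among the multisets of labels with the same size and sum, and every other minimizer is supported on the same set. All these sets are affinely independent, except for the six labels $P_i(1),Q_i(2)$ with $i=0,1,2$. Hence the reduced multiset of labels in a fiber is unique, unless it is supported on these six labels.

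\smallskip
\emph{Step 3: the exceptional set.} The spins of $P_i(1)$ and $Q_i(2)$ are $a\mathbf 1+e_i$ and $a\mathbf 1-e_i$, for some integer $a$. Let $p_i$ and $q_i$ be their multiplicities. The statistic determines $\sum(p_i+q_i)$ and each $p_i-q_i$. It therefore determines $u_0+u_1+u_2$, where $u_i=\min(p_i,q_i)$. To determine the $u_i$ themselves, we add the replacements
\begin{equation}\label{eq:diag}
P_j(1)\,Q_j(2)\to P_i(1)\,Q_i(2)\qquad(0\le i<j\le2).
\end{equation}

If $a\ne0$, then \eqref{eq:lift} holds with equality, so \eqref{eq:diag} always gives a move of degree two. When no such move applies, $u_1=u_2=0$.

If $a=0$, then $\sigma=\pm1$ and $T$ is even. Now \eqref{eq:diag} is compensated by changing one two-cycle of type $i$ into one of type $j$. If one of the two columns has a two-cycle of type $i$, this is a move of degree two. If neither has, we get a move of degree three with each third column that has one, and the three columns are different. The numbers $u_i+Y_i$, where $Y_i$ is the total number of two-cycles of type $i$, are determined by the statistic $b$, since they equal $\min(b_{i,i+1},b_{i+1,i})$. When none of the moves applies, $u_j>0$ forces $Y_i=0$ for all $i<j$. So first $u_0$ and then $u_1$ is as large as possible, which determines $u$.

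\smallskip
Give a column the weight $(h^2,\iota,\omega)$, where $\iota=i$ for the labels $P_i,Q_i$ and $\iota=0$ for $O$. The moves of Steps 1 and 3 and the sorting moves all lower this weight, and their left sides are squarefree. If none applies, the labels are determined by Steps 2 and 3, and the columns by Lemma~\ref{lem:sort}. Lemma~\ref{lem:criterion} gives the Gr\"obner basis. Moves of degree three occur only for even $T$.
\end{proof}

\begin{rem}
The squarefree initial ideal gives another proof of the normality theorem of \cite{HMTY}. Each cubic move can be carried out by quadratic moves, by first exchanging the needed two-cycle into one of the two columns. This recovers the theorem of \cite{Noren} as well.
\end{rem}

\section{Semigroup}\label{sec:semigroup}

\subsection{Model (c)}

\begin{proof}[Proof of Theorem~\ref{thm:small}{\rm(ii)} for odd $T$]
Here $n$ is even. Let $\cA$ be the design matrix of Model (c) and let $b\in\Z\cA\cap\cone(\cA)$. By Proposition~\ref{prop:c} the semigroup of $\tA$ is normal, so $b$ is a sum of columns of $\tA$. Choose such a sum with $\sum\sigma^2$ least and, subject to this, with the fewest terms among $B_0,B_1,B_2$. We must show that there are no such terms. Suppose, by symmetry, that $B_0$ occurs. Divide every segment into consecutive \emph{double steps} of two transitions. We make three observations.

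First, no double step starts at state $0$, except possibly the first of a segment. Otherwise we cut that segment $(j,\sigma)$ there into $(j,\sigma_1)$ and $(0,\sigma_2)$. By Lemma~\ref{lem:lift} these two labels can replace $(j,\sigma)$ and the label $(0,0)$ of $B_0$, and $\sum\sigma^2$ decreases.

Second, the double steps $201$ and $102$ do not both occur. Otherwise cut the two segments at the middle of these double steps. Their labels are then $(j,a+c)$ and $(j',-a'-c')$, where $a,c,a',c'$ are the odd positive lengths of the pieces. Exchanging the second pieces gives the labels $(j,a-c')$ and $(j',c-a')$. These satisfy \eqref{eq:lift} by the triangle inequality, and $\sum\sigma^2$ again decreases. The symmetry that exchanges the states $1$ and $2$ fixes $B_0$, so we may assume that $102$ does not occur.

Third, a column with a two-cycle through state $0$ has label $(0,0)$ and only one such two-cycle. Otherwise exchange this two-cycle with a two-cycle $121$ of $B_0$. Neither resulting column is one of the $B_j$, contrary to our choice.

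Now let $x_0$ be the coordinate of the initial state $0$, and put
\[
\ell=x_{01}+3x_{02}+x_{10}+x_{12}-x_{20}-x_{21},\qquad \lambda=\ell-2x_0 .
\]
On the twelve walks with two transitions, $\ell$ has the values
\[
\begin{array}{c|l}
0 & 120,\ 121,\ 201,\ 210,\ 212\\
2 & 010,\ 012,\ 020,\ 021,\ 101,\ 202\\
4 & 102.
\end{array}
\]
All are nonnegative, and the value is $2$ for the walks that start at $0$. Since $n$ is even, $\lambda\ge0$ on every column of $\cA$, and hence $\lambda(b)\ge0$. But by the three observations, $\lambda$ vanishes on every term of our sum other than $B_0$, and $\lambda(B_0)=-2$. This is a contradiction.
\end{proof}

\subsection{Model (a)}

\begin{proof}[Proof of Theorem~\ref{thm:small}{\rm(iii)}]
The states are $1$ and $2$. Take an integer point of the cone, with initial counts $k_1,k_2$ and transition counts $x_{ij}$. By symmetry assume $\delta=x_{12}-x_{21}\ge0$. Put $a_1=k_1-\delta$, $a_2=k_2$ and $u=x_{21}$.

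The \emph{frame} of a path is the shortest word with the same first state, last state and set of states. Write our point as a nonnegative real combination of columns. The total coefficients of the frames $1,\ 2,\ 12,\ 21,\ 121,\ 212$ have the form $f_1,\ f_2,\ m+\delta,\ m,\ l_1,\ l_2$, and they satisfy
\begin{gather}
f_i+l_i+m=a_i\quad(i=1,2),\qquad m+l_1+l_2\le u,\label{eq:frames}\\
nf_i\le x_{ii}\quad(i=1,2),\qquad n(f_1+f_2)+\varepsilon\le x_{11}+x_{22}.\label{eq:loops}
\end{gather}
Here $\varepsilon$ counts the frames with two states that need a self-loop for reasons of parity. Thus $\varepsilon=l_1+l_2$ for odd $n$, and $\varepsilon=2m+\delta$ for even $n$.

Conversely, a nonnegative integer solution of \eqref{eq:frames} and \eqref{eq:loops} expresses the point as a sum of columns. To see this, fill the frames $1$ and $2$ with self-loops, and give one self-loop to each of the $\varepsilon$ frames that need one. Each frame with two states now lacks an even number of transitions, and it accepts any self-loop or two-cycle. The total number lacking equals the number of unused transitions. So we can finish by distributing two-cycles and pairs of self-loops.

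It remains to find an integer solution. Every nonnegative real solution of \eqref{eq:frames} satisfies
\[
f_i\ge\max(a_i-u,0),\qquad m\le\min(a_1,a_2,u),\qquad f_1+f_2+m\ge a_1+a_2-u .
\]
Put $a'_i=\min(a_i,u)$, $f_i=a_i-a'_i$ and $l_i=a'_i-m$. This is a nonnegative solution of \eqref{eq:frames} whenever
\[
\max(a'_1+a'_2-u,0)\le m\le\min(a'_1,a'_2),
\]
and it minimizes both $f_1$ and $f_2$. For odd $n$ take the upper endpoint, which maximizes $m$ over all real solutions. For even $n$ take the lower endpoint, which minimizes $f_1+f_2+m$ over all real solutions. Since
\[
n(f_1+f_2)+\varepsilon=
\begin{cases}
(n-1)(f_1+f_2)+a_1+a_2-2m & \text{for odd } n,\\
(n-2)(f_1+f_2)+2(f_1+f_2+m)+\delta & \text{for even } n,
\end{cases}
\]
this integer solution minimizes all the left sides in \eqref{eq:loops} at once. Some real solution satisfies \eqref{eq:loops}, so this one does too.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:open}

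For the reversible model, a sampler that repeatedly selects $3S-1$ of the paths at random and redraws them from their conditional distribution is irreducible on every fiber with at least that many paths, whatever the length $T$. The proof uses the symmetry of $\beta$ in Lemma~\ref{lem:glue} and the absence of initial parameters in Lemma~\ref{lem:cut}. For Models (b) and (d) with more than three states, our bound depends on the flux and so is not uniform over all fibers. We end with three questions.

\begin{prob}
For the complete graph with loops, Theorem~\ref{thm:main} places the Markov degree of Model (r) between $S$ and $3S-1$. Is it equal to $S$ for all $S\ge3$ and $T\ge3$?
\end{prob}

\begin{prob}
Does Model (r) have a Gr\"obner basis of degree $O(S)$, uniformly in $T$?
\end{prob}

\begin{prob}
Does the three-state Model (d) have a quadratic Gr\"obner basis for every even $T$? A computer search reported in \cite{Noren} found one for $T=4$.
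\end{prob}

\end{document}
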